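# The Price of Minimum Width in Dualized Clique Tree Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lavaei bound the cost of dualized clique tree conversion in terms of the clique size ω and the treewidth parameter τ of a dual intersection graph. They observe that τ depends on the chosen conversion and is hard to predict from the semidefinite program (SDP). We study how small τ can be made when the cliques are as small as possible. Let t be one plus the treewidth of the sparsity graph after the support of each constraint is made a clique. For network flow SDPs with side constraints, and t at least a constant multiple of ω, the worst-case answer is Θ(ωt). In particular, we construct SDPs with m constraints and treewidth Θ(m^{1/4}) on which every minimum-width conversion needs Ω(m³) operations per sparse Cholesky factorization. Cliques larger by a constant factor need only O(m²). For general SDPs we prove τ = O(ω²t). Both upper bounds hold for a single decomposition, computed from the sparsity graph in n^{O(ω)} time before the constraints are known.

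## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n$, with aggregate sparsity graph $G$. Consider

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\qquad X\succeq0. \tag{SDP}$$

We call (SDP) *nondegenerate* if the $A_i$ are linearly independent and both the primal and the dual are strictly feasible. We write $X[J]$ for the principal submatrix indexed by $J$.

### 1.1 The two widths of a conversion

Clique tree conversion [2] replaces $X$ by small positive semidefinite blocks that agree on their overlaps. It involves two choices.

**Definition 1.** A *conversion* consists of a tree decomposition of $G$, with bags $J_j$ on a tree or forest $T$, and a *splitting* $A_i\bullet X=\sum_jA_{i,j}\bullet X[J_j]$ of every constraint. Its *dual intersection graph* $G_d$ is obtained from $T$ by joining $j$ and $j'$ whenever $A_{i,j}\ne0$ and $A_{i,j'}\neq0$ for some $i$. We put $\omega=\max_j|J_j|$ and $\tau=1+\operatorname{tw}(G_d)$. The *width* of the conversion is $\omega-1$.

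Given the two tree decompositions, Zhang and Lavaei [1, Theorem 3] solve a nondegenerate instance to $L$ digits in

$$O(\tau^2\omega^{6.5}n^{1.5}L)\ \text{time}. \tag{1}$$

Their implementation chooses the bags from $G$ alone, with the aim of making ω small. In [1, Section 8] they point out two difficulties. A conversion with small τ may exist and yet be missed, and τ is not easily read off from (SDP).

The natural benchmark is the following graph, introduced later by Zhang [3].

**Definition 2.** The *support* of $A_i$ is the set of indices of its nonzero rows. The *extended graph* $\bar G$ is obtained from $G$ by making the support of each $A_i$ a clique.

If $\operatorname{tw}(\bar G)<t$, then a decomposition of $\bar G$ gives $\tau\le2$, but with bags of size up to $t$. We ask what it costs to keep the bags at their minimum size $1+\operatorname{tw}(G)$.

### 1.2 Main results

Our sharpest bounds concern the following class, which is modelled on optimal power flow.

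**Definition 3.** An instance is a *network flow SDP with side constraints* if, for each vertex $v$, it has a constraint

$$\alpha_vX[v,v]+\sum_{w:\,vw\in E(G)}\alpha_{vw}X[v,w]=\beta_v$$

in which every $\alpha_{vw}$ is nonzero. Its other constraints are arbitrary.

The *front size* $f$ of a conversion is one plus the treewidth of the scalar sparsity pattern of its normal matrix (Section 2.2). Sparse Cholesky factorization takes $\Omega(f^3)$ operations under every pivot order.

**Theorem 1.** There are constants $c,\kappa>0$ with the following property. For all integers $s\ge1$, $k\ge\kappa s$ and $t\ge\kappa k$, there is a nondegenerate network flow SDP with side constraints, with $\operatorname{tw}(G)<k$ and $\operatorname{tw}(\bar G)<t$, such that every conversion of width less than $\operatorname{tw}(G)+s$ has

$$\tau\ge c\,\frac{kt}{s^2}\qquad\text{and}\qquad f\ge c\,\frac{k^3t}{s^2}.$$

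The theorem covers every splitting and every tree decomposition of the stated width, including those with redundant bags. Taking $s=1$ gives a polynomial penalty in actual factorization cost.

**Corollary 1.** There are nondegenerate SDPs with $n=\Theta(k^3)$, $m=\Theta(k^4)$ and $\operatorname{tw}(G)=\Theta(k)$, for arbitrarily large $k$, such that sparse Cholesky factorization of the normal matrix takes:

1. $\Omega(m^3)$ operations for every minimum-width conversion;
2. $O(m^2)$ operations for some conversion of width $O(\operatorname{tw}(G))$.

Thus every minimum-width conversion is as expensive, up to a constant, as factoring the dense $m\times m$ normal matrix of the unconverted problem.

Our second result limits such examples. Call a splitting along an elimination forest *natural* if constraint $i$ uses the bag of a vertex $v$ only when $v$ is in the support of $A_i$ (Section 2.3).

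**Theorem 2.** Given a graph $G$ and an integer $\omega>\operatorname{tw}(G)$, one can compute in $n^{O(\omega)}$ time an elimination forest with bags of size at most ω and the following property. For every SDP with sparsity graph $G$ and $\operatorname{tw}(\bar G)<t$, every natural splitting has

$$\tau\le24\,\omega^2t.$$

For network flow SDPs with side constraints, $\tau\le24\,\omega t$.

The second bound matches Theorem 1 at $s=1$. In that class, knowing the constraints in advance improves the worst case by only a constant factor.

**Corollary 2.** Take $\omega=1+\operatorname{tw}(G)$ in Theorem 2. For every SDP with sparsity graph $G$, the resulting front size is at most $48\omega^4$ times the front size of any conversion of any width.

Theorem 1 and Corollary 1 are proved in Section 4. Theorem 2 and Corollary 2 are proved in Section 5.

### 1.3 Related work

**Sparsity of the normal equations.** Kobayashi, Kim and Kojima [4] studied this as correlative sparsity. Zhang [3] proved that bounded $\operatorname{tw}(\bar G)$ gives linear cost per iteration for chordal conversion, using an ordering chosen for $\bar G$. Gu and Song [5] obtained nearly linear total time under a similar hypothesis with a specialized solver. Our lower bounds concern sparse Cholesky factorization and do not apply to arbitrary solvers.

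**Clique merging.** Enlarging cliques is a familiar heuristic for reducing the number of overlap constraints [6,7]. Corollary 1 gives a different reason to enlarge them. Minimum width can force almost unrelated parts of the problem into common bags.

**Dealternation.** The closest work to Theorem 2 is the Dealternation Lemma of Bojańczyk and Pilipczuk [8], which builds on the typical sequences of Bodlaender and Kloks [9]. Given a decomposition of width $t$, it provides an optimal elimination forest that alternates only $\operatorname{poly}(t)$ times across each separation of that decomposition. The logical definability results of [8] also bear on decompositions chosen from $G$ alone, but do not give the explicit bounds sought here.

The exchange of adjacent blocks in Section 5 comes from this line of work. We add a potential function that handles all separations of $G$ simultaneously, with a bound linear in their order. The rising and falling profile in Section 4 is also suggested by typical sequences.

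**Monotone expanders.** We use the expanders of Bourgain and Yehudayoff [10]. Dujmović, Sidiropoulos and Wood [11] used them earlier to assemble an expander from a few simple graphs with a common vertex order.

## 2 Preliminaries

### 2.1 Treewidth and expanders

Every clique lies in a bag of every tree decomposition. We also use two standard separator facts [12, Chapter 7].

- **(S1)** Suppose a graph has treewidth less than $w$, and $W$ is a set of its vertices. Deleting some set of at most $w$ vertices leaves at most $|W|/2$ vertices of $W$ in each component. The components can be grouped into two sides, each containing at most $2|W|/3$ vertices of $W$.
- **(S2)** Suppose that, for every $W$, deleting some set of at most σ vertices leaves at most $2|W|/3$ vertices of $W$ in each component. Then the treewidth is at most $4\sigma$.

**Proposition 1** (Bourgain and Yehudayoff [10]). There are constants $d\ge2$ and $0<\eta\le1$ such that, for every sufficiently large $M$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $\{1,\dots,M\}$ with

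$$\Big|\bigcup_l\psi_l(S)\Big|\ge(1+\eta)|S|\qquad\text{whenever }|S|\le M/2.$$

### 2.2 The normal matrix

An *entry* is an unordered pair of indices, possibly equal. The converted problem has one *copy* of an entry in each bag that contains it.

After dualization, the normal matrix is a sparse matrix plus a rank-one term [1, Section 7]. The sparse part is the one that is factored. Its structural pattern is a graph $\mathcal H$ on the copies, in which two copies are adjacent if:

- they belong to the same bag;
- they represent the same entry in adjacent bags; or
- both have nonzero coefficients in the same split constraint.

The copies of any one entry therefore induce a connected subgraph. We put $f=1+\operatorname{tw}(\mathcal H)$. Every pivot order creates a clique of size at least $f$, which gives the $\Omega(f^3)$ operation count.

**Proposition 2.** Every conversion satisfies $\tfrac12(1+\operatorname{tw}(\bar G))\le f\le\tau\omega^2$.

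*Proof.* For the upper bound, take a decomposition of $G_d$ and replace each node $j$ by the copies in $J_j$.

For the lower bound, take a decomposition of $\mathcal H$ and replace each copy by its at most two indices. The copies that involve a given index induce a connected subgraph. Every edge of $G$ has a copy. The copies used by a constraint form a clique, and they involve every index of its support. The result is therefore a decomposition of $\bar G$. □

### 2.3 Elimination forests

For $D\subseteq V(G)$, let $\partial D$ be the set of vertices outside $D$ that have a neighbor in $D$. An *elimination forest* $F$ is a rooted forest on $V(G)$ in which:

- every edge of $G$ joins a vertex to one of its ancestors;
- the vertex set $D_v$ of the subtree rooted at each $v$ is connected in $G$.

The bags $J_v=\{v\}\cup\partial D_v$ form a tree decomposition, and some elimination forest attains the treewidth [8,13]. The parent of $v$ always belongs to $\partial D_v$.

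Assigning each entry to the bag of its lower endpoint is a natural splitting. So is the output of [1, Algorithm 2] on these bags. For any natural splitting,

$$G_d\subseteq\bar G\cup F. \tag{2}$$

## 3 Synchronized strands force a large front

We first construct two families of constraints, each of small treewidth, that become an expander when a conversion aligns them.

### 3.1 The side constraints

Let $P_0,\dots,P_N,Q_0,\dots,Q_N$ be disjoint ordered cliques of $G$, each of size $p$, where $N$ is large. Let $M$ be the largest even integer with $(d+1)M\le N$. Write $\langle l,a\rangle=lM+a$ for $0\le l\le d$ and $1\le a\le M$. We impose

$$X[P_{\langle l,a\rangle}]=X[P_{\langle l+1,a\rangle}]\qquad(1\le l<d,\ 1\le a\le M), \tag{3}$$

$$X[Q_{\langle l,a\rangle}]=X[Q_{\langle0,\psi_l(a)\rangle}]\qquad(1\le l\le d,\ a\in\operatorname{dom}\psi_l). \tag{4}$$

Each matrix equation stands for $\pi=p(p+1)/2$ scalar equations. The index pairs in (3) form disjoint paths, and those in (4) form disjoint stars. The equations are therefore linearly independent.

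**Lemma 1.** Let a graph be covered by nonempty sets $S_0,\dots,S_N$ of size at most $w$, with each vertex in one set or in two consecutive sets. Fix one of the families (3) and (4). Suppose that every edge lies within five consecutive sets, or within $S_i\cup S_{i'}$ for an index pair of that family. Then the graph has a path decomposition with $O(N)$ bags of size $O(w)$.

*Proof.* Divide the indices into the $d+1$ segments $\langle l,\cdot\rangle$. Add index 0 to the first segment and the leftover indices to the last. Move one pointer through each segment, advancing one pointer by one position at a time.

We can arrange that the two indices of every pair are visited simultaneously. For (3), advance pointers $1,\dots,d$ in turn. For (4), while pointer 0 is at $\langle0,y\rangle$, advance pointer $l$ to $\langle l,\psi_l^{-1}(y)\rangle$ whenever that preimage exists. Monotonicity ensures that no pointer has to move backward.

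At each moment, let the bag be the union of the $S_i$ with $i$ within distance two of a pointer or a segment end. These bags cover all edges and have size $O(dw)$. Each vertex appears in consecutive bags. □

### 3.2 The front size

Call a conversion *synchronized* if:

- each $Q_{i-1}\cup Q_i$ lies in a bag;
- for each $i$, some bag contains $P_i\cup Q_j$ for a $j$ with $|i-j|\le2$.

**Lemma 2.** If the constraints include (3) and (4), every synchronized conversion has $f\ge\eta^2\pi M/240=\Omega(p^2N)$.

*Proof.* Let $W$ contain one copy of each entry of each $Q_{\langle0,a\rangle}$, so that $|W|=\pi M$. By (S1), there is a set Σ of at most $f$ copies such that no component of $\mathcal H-\Sigma$ contains more than half of $W$.

Call an entry *intact* if none of its copies is in Σ. Call a set $P_i$ or $Q_i$ *damaged* if more than $\eta\pi/8$ of its entries are not intact. Call $i$ *good* if $P_i$ and all $Q_j$ with $|j-i|\le2$ are undamaged. At most $8f/(\eta\pi)$ sets are damaged, so the number $b$ of bad indices satisfies

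$$b\le 40f/(\eta\pi).$$

It suffices to prove that $b>\eta M/6$. Suppose otherwise.

For a good index $i$, all copies of the intact entries of $P_i$ and $Q_i$ lie in one component $\mathcal K_i$ of $\mathcal H-\Sigma$. Indeed, synchronization leads from $P_i$ to $Q_j$ and then to $Q_i$ through common bags, and every set on the way has an intact entry.

If two good indices $i,i'$ are paired in (3) or (4), then both entries of one of the corresponding scalar equations are intact. Every splitting of that equation uses a copy of each entry. Hence $\mathcal K_i=\mathcal K_{i'}$.

Consider the bipartite graph that joins each left vertex $a$ to the right vertices $\psi_l(a)$. Delete left vertex $a$ if some $\langle l,a\rangle$ with $l\ge1$ is bad. Delete right vertex $y$ if $\langle0,y\rangle$ is bad. At most $b$ vertices are deleted. By (3) and (4), all indices represented in one remaining component have the same $\mathcal K_i$.

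Suppose every remaining component has at most $M/2$ left vertices. Repeatedly merging the two smallest groups puts the components into at most three groups, each with at most $M/2$ left vertices. The original neighborhoods of these left sets overlap only in deleted vertices. Proposition 1 gives

$$(1+\eta)(M-b)\le M+2b.$$

Thus $\eta M\le4b$, a contradiction.

Some component therefore has more than $M/2$ left vertices. It has at least $(1+\eta)M/2-b\ge(1/2+\eta/3)M$ right vertices. The corresponding component of $\mathcal H-\Sigma$ contains at least

$$(1-\eta/8)(1/2+\eta/3)\,\pi M>\pi M/2$$

members of $W$. This contradicts the choice of Σ. □

### 3.3 An illustrative example

**Example 1** (Cycle). Let $G$ be the cycle $p_0\cdots p_Nq_N\cdots q_0$. Impose (3) and (4) with $P_i=\{p_i\}$ and $Q_i=\{q_i\}$. Deleting $p_0$ and $p_N$ separates the two strands of $\bar G$, so $\operatorname{tw}(\bar G)=O(1)$ by Lemma 1.

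The order $p_0,q_0,p_1,q_1,\dots$ is a minimum-degree order with minimum fill and $\omega=3$. Its conversion is synchronized, so $f=\Omega(n)$ for every splitting, and factorization takes $\Omega(n^3)$ operations. Theorem 2 gives another order with $\omega=3$ and $\tau=O(1)$.

In this example, synchronization is caused by unfortunate tie-breaking. We next make it unavoidable.

## 4 Minimum width forces synchronization

### 4.1 The graph

Fix $q\ge3$ and $r\ge1$, and put $u=7q$ and $N=2qr$. For $0\le i\le N$, let $h(i)$ be the distance from $i$ to the nearest multiple of $2q$. The $r$ indices with $h(i)=q$ are the *summits*. For $i\ge1$, put $g(i)=\max\{h(i-1),h(i)\}$.

A *strand* consists of disjoint sets $O_1,\dots,O_N$ and $R_0,\dots,R_N$. With $O_0=O_{N+1}=\emptyset$, define $S_i$ and fix the sizes by

$$S_i=O_i\cup R_i\cup O_{i+1},\qquad |O_i|=3g(i),\qquad |S_i|=u+h(i).$$

Then $|R_i|\ge q$, and nonconsecutive sets $S_i$ are disjoint. Make each $K_i=S_{i-1}\cup S_i$ a clique. Since $h(i-1)+h(i)=2g(i)-1$,

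$$|K_i|=2u-1-g(i). \tag{5}$$

The cliques thus shrink where the separators grow.

The graph $G_0$ consists of this strand and a second, primed copy, joined as follows. The sets $S_0\cup S'_0$ and $S_N\cup S'_N$ are made cliques. At every summit $b$, three disjoint edges, called *rungs*, join $R_b$ to $R'_b$.

The sequence

$$K_1\cup S'_0,\quad S_1\cup K'_1,\quad K_2\cup S'_1,\quad S_2\cup K'_2,\quad\dots$$

is a path decomposition of $G_0$. By (5), its bags have size at most $3u-1$.

**Lemma 3.** In every tree decomposition of $G_0$ with bags of size at most $3u-1$, each $S_i$ shares a bag with some $S'_j$ with $|i-j|\le2$.

*Proof.* **Step 1: the decomposition defines a lattice path.** Take a tree path $x_1,\dots,x_\rho$ from a bag containing $S_0\cup S'_0$ to a bag containing $S_N\cup S'_N$. For $1\le l<\rho$, let $V_l$ and $W_l$ be the unions of the bags on the initial and final sides of the tree edge $x_lx_{l+1}$. Every clique lies in $V_l$ or in $W_l$, and $V_l\cap W_l=J_{x_l}\cap J_{x_{l+1}}$.

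Let $i_l$ be the largest $i$ with $S_0,\dots,S_i\subseteq V_l$. Define $j_l$ likewise for the primed strand. Set $(i_0,j_0)=(0,0)$ and $(i_\rho,j_\rho)=(N,N)$. Both sequences are nondecreasing.

We have $S_{i_l}\subseteq W_l$. This is clear if $i_l=N$. Otherwise $K_{i_l+1}\not\subseteq V_l$, so $K_{i_l+1}\subseteq W_l$. The same holds for the primed strand. Consequently,

$$J_{x_l}\supseteq S_{i_{l-1}}\cup S_{i_l}\cup S'_{j_{l-1}}\cup S'_{j_l}\qquad(1\le l\le\rho).$$

No bag contains three disjoint sets of size at least $u$. By (5), no bag contains a set $K_i\cup K'_j$ either. So at each node at most one strand moves, and it moves by one position. It remains to prove that $|i_l-j_l|\le2$.

**Step 2: a condition on each move.** We first show that $S_b\subseteq W_l$ for all $b\ge i_l$. Otherwise take the least counterexample $b>i_l$. Then $K_b\subseteq V_l$, which forces $b\ge i_l+3$ because $S_{i_l+1}\not\subseteq V_l$. Now $V_l\cap W_l$ contains the three disjoint sets $S_{i_l}$, $S_{b-1}$ and $S'_{j_l}$, which is impossible. The primed statement follows in the same way.

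Suppose that at $x_l$ one strand, say the unprimed one, moves from $i-1$ to $i$ while the other rests at $j$. Let ν count the summits $b$ with $j<b<i-1$ or $i<b<j$.

Each rung at such a summit has one end in $V_l$ and the other in $W_l$. One of its ends therefore lies in $V_l\cap W_l\subseteq J_{x_l}$. That end is outside $K_i\cup S'_j$. Counting the vertices of the bag and using (5), we obtain

$$h(j)+3\nu\le g(i). \tag{6}$$

**Step 3: the strands stay together.** Suppose the largest gap between the strands is at least three. Let it occur with the trailing strand at $a$ and the leading strand at $j\ge a+3$. The preceding move took the leader to $j$, and the next move takes the trailer to $a+1$. Applying (6) to both moves gives

$$h(a)+3\nu_1\le g(j)\le h(j)+1,\qquad h(j)+3\nu_2\le g(a+1)\le h(a)+1.$$

Hence $\nu_1=\nu_2=0$ and $|h(a)-h(j)|\le1$. Since $j\ge a+3$, no summit lies strictly between $a$ and $j$, and $h$ is not monotone on that interval. So $h(z)=0$ for some $a<z<j$.

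When the leader moved to $z$, the other strand was at some $a'\le a$. Inequality (6) then read $h(a')+3\nu\le1$. If $a'<z-q$, the summit $z-q$ would be counted by ν. Thus $a'\ge z-q$ and $z-a'=h(a')\le1$, which gives $a'=a=z-1$.

It follows that $h(j)\le g(a+1)=1$. No summit lies strictly between $z$ and $j$, so $j-z=h(j)\le1$. Then $j\le a+2$, a contradiction. □

### 4.2 Proof of the lower bound

*Proof (Theorem 1).* Put $q=\lfloor k/(21s)\rfloor$ and $r=\lfloor t/(12s)\rfloor$. For large κ we have $q\ge3$, and $N=2qr=\Theta(kt/s^2)$ is large enough for Section 3.

Form $G$ from $G_0$ by replacing each vertex with an $s$-clique and each edge with a complete bipartite graph. Then

$$1+\operatorname{tw}(G)\le s(3u-1)<k.$$

Let $P_i$ and $Q_i$ consist of the replacements of $q$ vertices of $R_i$ and $R'_i$ respectively, so that $p=sq$.

Let $C$ be the identity plus the Laplacian of $G$. Impose (3), (4) and the flow constraints

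$$X[v,v]+\sum_{w:\,vw\in E(G)}X[v,w]=1\qquad(v\in V(G)).$$

*Nondegeneracy.* The point $X=I$ is strictly feasible, and $C\succ0$. In a linear dependence among the constraints, the flow multipliers satisfy $y_v+y_w=0$ on each edge that is not inside a set $P_i$ or $Q_i$. Every vertex lies in a triangle of such edges, formed with two vertices that come from a set $O_i$ or $O'_i$. So these multipliers vanish. The remaining equations (3) and (4) are independent.

*Extended treewidth.* Delete the replacements of the rung ends and of $S_0,S'_0,S_N,S'_N$. These $s(6r+4u)$ vertices separate the two strands in $\bar G$. Within a strand, each closed neighborhood lies in the replacements of five consecutive sets $S_i$. Lemma 1 therefore applies to each strand with $w=8sq$.

Concatenate the two path decompositions and add the deleted vertices to every bag. This decomposes $\bar G$ into $O(N)$ bags of size $6sr+O(sq)\le t/2+O(k)$. For large κ, this size is at most $t$.

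*Conversions.* Consider a conversion of width less than $\operatorname{tw}(G)+s$. Its bags have fewer than $3us$ vertices. In each bag, record the vertices of $G_0$ whose entire $s$-clique is present.

This gives a tree decomposition of $G_0$. Each vertex occupies an intersection of subtrees, and each edge corresponds to a clique of $G$. The bags have size at most $3u-1$. Lemma 3, together with the fact that $Q_{i-1}\cup Q_i$ is a clique, shows that the conversion is synchronized.

Lemma 2 now gives $f=\Omega(s^2q^2N)=\Omega(k^3t/s^2)$. Since $\omega<3us\le k$, Proposition 2 gives $\tau=\Omega(kt/s^2)$. □

*Proof (Corollary 1).* Take $s=1$ and $t=\lceil\kappa k\rceil$. Then $N=\Theta(k^2)$, $n=\Theta(kN)$ and $m=\Theta(k^2N)$. The cliques $K_i$ show that $\operatorname{tw}(G)=\Theta(k)$. Every minimum-width conversion has $f=\Omega(k^4)=\Omega(m)$, which proves the first claim.

For the second claim, use the path decomposition of $\bar G$ constructed above, and assign each constraint to a single bag. The matrix to be factored is block tridiagonal, with $O(k^2)$ blocks of order $O(k^2)$. Its factorization takes $O(k^8)=O(m^2)$ operations. □

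**Remark 1.** The auxiliary variables of [1, Section 8] do not avoid the bound on $f$. They replace each equation in (3) and (4) by a connected set of new variables adjacent to copies of its two entries. Contracting these sets recovers every edge used in Lemma 2, and contraction does not increase treewidth.

## 5 One elimination forest for all constraints

### 5.1 Choosing the forest

Assume $n\ge2$, put $\varepsilon=n^{-3}$, and give the roots depth one. Among the elimination forests with bags of size at most ω, choose $F$ to minimize

$$\Psi(F)=\sum_v\ \sum_{w\in\partial D_v}\big(1-\varepsilon^{\operatorname{depth}(w)}\big). \tag{7}$$

The powers of ε sum to less than one. So $F$ first minimizes $\sum_v|\partial D_v|$, that is, the fill. It then breaks ties by keeping vertices near the root in as many bags as possible.

The minimizer can be found by dynamic programming. A state specifies a connected set $D$ with $|\partial D|<\omega$, the depth of its root, and the depths of the vertices of $\partial D$. Since $D$ is a component of $G-\partial D$, there are $n^{O(\omega)}$ states. For each state, try every root $v\in D$ and recurse on the components of $D-v$. The objective (7) is additive over this recursion, and its values have $O(n\log n)$ bits.

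### 5.2 Counting alternations

**Lemma 4.** Let $Z\subseteq V(G)$. Color the other vertices red and blue so that no edge of $G$ joins the two colors. Then at most $(6\omega^2-4\omega)|Z|$ edges of $F$ join the two colors. If no vertex has $G$-neighbors of both colors, the bound improves to $(6\omega-4)|Z|$.

*Proof.* **Step 1: reduction to runs.** Call $v$ *marked* if $D_v$ meets $Z$. If $v$ is unmarked, the connected set $D_v$ has a single color. The parent of $v$ then has that color or lies in $Z$. So the lower end of every red–blue edge of $F$ is marked.

Call a marked vertex *special* if it lies in $Z$ or has at least two marked children. There are at most $2|Z|$ special vertices. Every other marked vertex $v$ has exactly one marked child $v^-$. These other vertices form at most $2|Z|$ vertical paths, called *chains*, each lying directly above a special vertex.

The *unit* of a chain vertex $v$ is $D_v\setminus D_{v^-}$. It is connected and avoids $Z$, so all its vertices have the color of $v$.

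Call a vertex *shared* if it has neighbors of both colors. Shared vertices lie in $Z$. Call a chain vertex $v$ an *event* if $\partial D_v\setminus\partial D_{v^-}$ contains a shared vertex. That shared vertex stays in the boundary up to the top of the chain, so a chain has at most $\omega-1$ events.

Removing the events leaves at most ω subpaths of each chain, called *runs*. A *block* is a maximal subpath of a run whose vertices have one color. We will show that a run has at most $3(\omega-1)$ blocks.

**Step 2: exchanging two blocks.** Let $Y$ be a block, and let $Y^+$ be the block directly above it in the same run. Suppose they have $a$ and $b$ vertices. Let $D$ be the subtree rooted at the marked child below $Y$. Define

$$D(i,j)=D\cup\{\text{the lowest $i$ units of }Y\}\cup\{\text{the lowest $j$ units of }Y^+\}.$$

We claim:

> (∗) For each vertex $w$, whether $w\in\partial D(i,j)$ depends on at most one of $i$ and $j$.

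If $w$ is neither in nor adjacent to the units of one of the blocks, this is immediate. Otherwise $w$ lies outside the units of both blocks and is shared, because the blocks have different colors. If $w\in D$, it belongs to none of these boundaries. If $w\notin D$, then $w\in\partial D(a,b)$. Since the run has no event, $w\in\partial D$, and so $w$ belongs to all of them. This proves (∗).

Form $F'$ by placing $Y^+$ below $Y$. Keep the order within each block, and keep every unmarked subtree attached to the same vertex. The subtrees $D(i,0)$ and $D(a,j)$ are replaced by $D(i,b)$ and $D(0,j)$.

In $F$, each chain vertex is adjacent to the subtree below it. By (∗), it remains so in $F'$, and hence the new subtrees are connected. The only ancestor relations lost are between $Y^+$ and the units of $Y$, and no edge of $G$ joins these. So $F'$ is an elimination forest.

Let $\delta(Y)=|\partial D(a,0)|-|\partial D|$ be the growth of the boundary across $Y$, and define δ likewise for every block. By (∗), the exchange changes the size of each bag of $Y$ by $\delta(Y^+)$, and that of each bag of $Y^+$ by $-\delta(Y)$. All other bags are unchanged.

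If $\delta(Y)\ge0\ge\delta(Y^+)$, no bag grows, and the fill decreases unless both numbers are zero. By the minimality of $F$, the values of δ along a run, read upward, must be first negative, then zero, and then positive. Boundary sizes lie between 0 and $\omega-1$. A run therefore has at most $\omega-1$ negative blocks and at most $\omega-1$ positive blocks.

**Step 3: blocks of zero growth.** The lowest vertex of a block leaves the boundary when the block is crossed. So if $\delta(Y)=0$, the set

$$E(Y)=\partial D(a,0)\setminus\partial D$$

of entering vertices is nonempty. Let $e(Y)$ be its member of least depth.

Suppose that $\delta(Y)=\delta(Y^+)=0$. The sets $E(Y)$ and $E(Y^+)$ are disjoint. Both consist of proper ancestors of the top of $Y^+$, because no vertex of $Y^+$ is adjacent to a unit of $Y$.

The exchange preserves every bag size. By (∗), each vertex of $E(Y^+)$ joins $a$ more bags, and each vertex of $E(Y)$ leaves $b$ bags. No other vertex outside $D(a,b)$ changes its number of bags, and no vertex outside $D(a,b)$ changes its depth.

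Suppose $e(Y^+)$ has smaller depth than $e(Y)$, and call that depth Δ. The exchange increases the contribution of $e(Y^+)$ to the sum of powers in (7) by at least $\varepsilon^\Delta$. Every other vertex whose contribution changes has depth greater than Δ in $F$. Together, these vertices lose at most $n^2\varepsilon^{\Delta+1}<\varepsilon^\Delta$. Hence $\Psi(F')<\Psi(F)$, a contradiction.

Now let $Y_1,\dots,Y_z$ be the zero-growth blocks of a run, read upward. We have shown that $e(Y_1),\dots,e(Y_z)$ have strictly increasing depths. They are therefore distinct, and all lie above the top of $Y_z$. Each has a neighbor in the subtree rooted at that top vertex, so all belong to its boundary. Thus $z\le\omega-1$.

**Step 4: the count.** The lower end of a red–blue edge of $F$ is a special vertex, an event, or the top of a block. The number of such vertices is at most

$$2|Z|\,\big(1+(\omega-1)+3\omega(\omega-1)\big)=(6\omega^2-4\omega)|Z|.$$

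If there are no shared vertices, each chain is a single run. The count is then at most $2|Z|(1+3(\omega-1))=(6\omega-4)|Z|$. □

### 5.3 Proof of the upper bound

*Proof (Theorem 2).* Let $W\subseteq V(G)$. By (S1) applied to $\bar G$, there are a set $Z$ of at most $t$ vertices and a red–blue coloring of the others with two properties. No edge of $\bar G$ joins the colors, and each color contains at most $2|W|/3$ vertices of $W$.

Add to $Z$ one end of every red–blue edge of $F$. By Lemma 4, the resulting set has at most $\sigma=(6\omega^2-3)t$ vertices. It separates the two colors in $\bar G\cup F$. Since $W$ was arbitrary, (S2) and (2) give

$$\tau\le4\sigma+1\le24\omega^2t.$$

In a network flow SDP with side constraints, any two $G$-neighbors of a vertex are adjacent in $\bar G$. No vertex can then have $G$-neighbors of both colors. The second part of Lemma 4 allows $\sigma=(6\omega-3)t$, which gives $\tau\le24\omega t$. □

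*Proof (Corollary 2).* Put $t=1+\operatorname{tw}(\bar G)$, and let $f^*$ be the front size of any conversion. Proposition 2 and Theorem 2 give

$$f\le\tau\omega^2\le24\omega^4t\le48\omega^4f^*.\qquad\square$$

## 6 Conclusion

The two parameters in (1) cannot be optimized independently. For network flow SDPs with side constraints and $t$ at least a constant multiple of ω, the best τ at minimum width is $\Theta(\omega t)$ in the worst case. When the treewidth grows, insisting on minimum width can erase the benefit of conversion for sparse Cholesky factorization.

When the treewidth is bounded, this loss can be avoided. One minimum-width forest has front size within a constant factor of the best conversion for every set of constraints. Example 1 shows that minimum width and minimum fill alone do not ensure this.

Three questions remain open here:

- For general SDPs, the worst case at minimum width lies between $\Omega(\omega t)$ and $O(\omega^2t)$.
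- We do not know whether the dependence on the slack $s$ in Theorem 1 is optimal.
- Our construction of the forest takes $n^{O(\omega)}$ time. It is needed only once for each graph, but it is not a near-linear preprocessing step.
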